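# Additive Policies for Conditional Risk Mappings: A Logarithmic Approximation of Multistage Programs with Absolute-Value Costs

Claude

*Autonomous unpublished manuscript*

We consider multistage problems with linear equality constraints, weighted absolute-value costs, and stagewise independent, finitely supported right-hand sides. Risk is measured by a composition of conditional risk mappings. For every law invariant coherent risk function on $\mathcal L_1$, including mean–CV@R, and for mean–semideviation of order at most two, we compute in polynomial time a policy whose risk is within a factor $O(\log N/\log\log N)$ of the optimum. Here $N$ bounds the number of stages and the number of decision variables along a scenario. The implied constant depends only on the one-step risk function. The policy is a sum of separate responses to the observations. For such policies the order of the bound is sharp under every law invariant coherent risk function on $\mathcal L_1$, and under semideviations of order above two their loss can be a power of $N$. For every law invariant coherent risk function on $\mathcal L_p$, $1\le p<\infty$, other than the expectation, approximating the optimal value within a constant factor is NP-hard.

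*Key words:* risk; conditional risk mappings; multistage stochastic programming; decision rules; approximation algorithms

*MSC2000 subject classification:* Primary: 90C15, 68W25; secondary: 90C22, 91B30

---

**1. Introduction.** Ruszczyński and Shapiro [20] introduced conditional risk mappings to carry dynamic programming over to risk-averse problems. They derived the dynamic programming equations and observed that these simplify when the data are stagewise independent. They also pointed out that compositions of risk mappings are hard to calculate with. We ask how well the resulting problems can be solved when neither the horizon nor the dimension is bounded.

Methods that work with a scenario tree require effort exponential in the horizon (Shapiro and Nemirovski [24]). The cutting plane methods commonly used for risk-averse problems (Shapiro [21], Philpott et al. [17]) avoid the tree. However, the complexity bounds for methods of this type are exponential in the dimension of the state (Lan [16], Zhang and Sun [27]). The method of Zhang and Jaillet [26] avoids both dependences for a class of risk-neutral problems. It attains an additive error $O(\varepsilon)$ per stage, with a bound on the work that is exponential in $\varepsilon^{-2}$.

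Another approach is to restrict the form of the policy (Garstka and Wets [11], Ben-Tal et al. [4], Guigues et al. [13]). The loss caused by the restriction can be estimated instance by instance (Kuhn et al. [15]). The closest a priori guarantees known to us concern two-stage robust covering problems. For these, Bertsimas and Goyal [5] bounded the loss of affine policies by a square root of the dimension. El Housni and Goyal [10] obtained a factor $O(\log n/\log\log n)$ for budgeted uncertainty sets and nonnegative recourse matrices. We know of no comparable guarantee for compositions of conditional risk mappings.

The problem studied here is

$$
\min_{Z}\ \rho_1\circ\cdots\circ\rho_T\Big(\sum_{i=1}^N c_i|Z_i|\Big)\quad\text{subject to}\quad AZ=b_0+\sum_{t=1}^T b_t(\xi_t). \tag{1.1}
$$

The $\rho_t$ are conditional risk mappings, the observations $\xi_t$ are independent with finite supports, $Z$ is nonanticipative, and $N\ge T$. The matrix $A$ is arbitrary. Inventory networks and tracking problems with proportional costs are of this type, up to the ratio between the costs of moving in opposite directions. Random prices, random matrices and hard capacity limits are not covered.

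Our main result, Theorem 5.1, is that one convex program of polynomial size yields a policy within a factor $O(r\log N/\log\log N)$ of the optimum, for coherent mappings that satisfy a one-step condition with constant $r$. The constant is $r=2$ for mean–semideviation of order at most two. It is at most $\alpha^{-1/2}$ for mean–CV@R with tail probability $\alpha\le1/2$. It does not compound over the stages, although the composition of CV@R mappings can multiply the probability of a scenario by $\alpha^{-T}$. The theorem also has a version for convex mappings that are not positively homogeneous. The absolute constant in the bound is large, and we have not tried to reduce it.

The main step replaces an arbitrary policy by an average of its responses to single observations. The average is taken under a Gaussian mixture of product measures, which is built from an optimal dual solution of the convex program. Several ingredients are borrowed. The convex program combines the semidefinite relaxation behind Grothendieck's inequality (see Alon and Naor [2]) with a norm used to estimate sums of independent variables (Johnson and Schechtman [14]). The averaging is related to the projection onto the first Gaussian chaos in the theory of $K$-convexity (Pisier [18]).

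Section 2 describes the model and the one-step condition. In §3 we bound the risk of an additive policy from above, and in §4 we compare this bound with the cost of an arbitrary policy. The approximation theorem is proved in §5. Section 6 verifies the one-step condition for the examples of [20] and for other mappings. In §7 we prove lower bounds for additive policies and for all polynomial-time algorithms.

**2. The multistage problem.** Let $\xi_1,\dots,\xi_T$ be independent, with $\xi_t$ taking values in a finite set $\Xi_t$ with probabilities $P_t(x)>0$. We write $P$ for the joint distribution and $P_{\min}$ for the smallest of the numbers $P_t(x)$. Let $\Omega:=\Xi_1\times\cdots\times\Xi_T$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, with $\mathcal F_0$ trivial, and let $\mathcal X_t$ be the space of $\mathcal F_t$-measurable functions. The symbol $\mathbb E_t$ denotes averaging over $\xi_t$ alone, with respect to $P_t$. A *density* on $\Xi_t$ is a function $\zeta\ge0$ with $\mathbb E_t\zeta=1$. Logarithms are natural.

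A *conditional risk mapping* $\rho_t:\mathcal X_t\to\mathcal X_{t-1}$ is convex and monotone, and satisfies $\rho_t(X+Y)=\rho_t(X)+Y$ for $Y\in\mathcal X_{t-1}$. It is *coherent* if it is also positively homogeneous. By [20, Theorem 3.1],

$$
[\rho_t(X)](\omega)=\max_{\zeta}\big\{\mathbb E_t[\zeta X](\omega)-\rho_t^*(\zeta,\omega)\big\},
$$

where $\zeta$ runs over the densities on $\Xi_t$ and $\rho_t^*$ is the conjugate function. In the coherent case $\rho_t^*(\cdot,\omega)$ is the indicator function of a set of densities, called the *ambiguity set*. Backward induction gives, for $\varrho:=\rho_1\circ\cdots\circ\rho_T$,

$$
\varrho(X)=\max_{Q}\ \mathbb E_Q\Big[X-\sum_{t=1}^T\rho_t^*(\zeta_t,\cdot)\Big]. \tag{2.1}
$$

Here $Q$ is a probability measure on $\Omega$, and $\zeta_t$ is the conditional density of $\xi_t$ given $\mathcal F_{t-1}$ under $Q$.

There are $N$ decision variables, and variable $i$ belongs to stage $\tau(i)\in\{0,\dots,T\}$. Adding dummy variables, we may assume that $N\ge\max\{T,16\}$. A *feasible policy* is a function $Z:\Omega\to\mathbb R^N$ such that each $Z_i$ is $\mathcal F_{\tau(i)}$-measurable and the equation in (1.1) holds in every scenario. We assume that one exists. Changing $b_0$, we may also assume that $\mathbb E_tb_t=0$ for all $t$. For given weights $c_i\ge0$ we put

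$$
\|z\|_c:=\sum_{i=1}^Nc_i|z_i|,\qquad V:=\inf\{\varrho(\|Z\|_c): Z\text{ feasible}\}.
$$

By translation equivariance, this is the nested problem of [20, §7], with the cost of variable $i$ paid at stage $\tau(i)$. The vectors $b_t(\xi_t)$ may affect the equations of later stages, so autoregressive right-hand sides are included.

**Definition 2.1.** Let $\psi_t:\mathbb R_+^{\Xi_t}\to[0,+\infty]$ be convex, nondecreasing and lower semicontinuous, with compact domain and $\psi_t(0)=0$. For $h\ge0$ put $\beta_t(h):=\psi_t(h^2)$, and suppose that $\mathbb E_th\le1$ on the domain of $\beta_t$. We call $\beta_t$ an *envelope of $\rho_t$ with constant $r\ge1$* if, for all $\omega$:

(E1) $\rho_t^*(1+h-\mathbb E_th,\omega)\le\beta_t(h)$ for every $h$ in the domain of $\beta_t$;

(E2) $\beta_t(|\zeta-1|/r)\le\rho_t^*(\zeta,\omega)$ for every density $\zeta$.

The envelope is *explicit* if two further conditions hold. First, $\psi_t$ coincides on its domain with a given rational linear function. Second, this domain is either $\{0\}$, or it contains a given cube $[0,\delta]^{\Xi_t}$, $\delta>0$, and has a polynomial-time weak membership test in the sense of Grötschel et al. [12].

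In the coherent examples $\beta_t$ is the indicator function of a set $\mathcal H_t$, and we then call $\mathcal H_t$ itself an envelope. The essential requirement is that the *squares* of its elements form a convex set. The mappings $\rho_t$ may depend on the history, provided that one envelope serves all histories. Conditions (E1) and (E2) imply that $\varrho(0)=0$ and $\varrho\ge\mathbb E_P$.

Let $\mathcal Y$ be the affine space of arrays $y=(y_{ti}(x))$, $1\le t\le T$, $1\le i\le N$, $x\in\Xi_t$, such that

$$
Ay_t(x)=b_t(x),\qquad y_{ti}(x)=0\ \text{ if }\tau(i)<t .
$$

**Definition 2.2.** For $y\in\mathcal Y$ and a solution $y_0$ of $Ay_0=b_0$, the corresponding *additive policy* is

$$
Z=y_0+\sum_{t=1}^T\big(y_t(\xi_t)-\mathbb E_ty_t\big). \tag{2.2}
$$

Additive policies are feasible. They exist, because any feasible policy $Z$ provides $y_0=\mathbb E_PZ$ and $y_t(x)=\mathbb E_P[Z\mid\xi_t=x]-\mathbb E_PZ$. The same choice of $y_0$ shows that

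$$
\min\{\|y_0\|_c:Ay_0=b_0\}\le V. \tag{2.3}
$$

**3. Risk of additive policies.** Fix $h=(h_1,\dots,h_T)$ with $h_t\ge0$ and $\mathbb E_th_t\le1$. Let $\mathfrak C(h)$ be the set of arrays

$$
\alpha_{ti}(x)=\langle u_i,w_t(x)\rangle+a_{ti}(x),
$$

where $u_i$ and $w_t(x)$ are vectors in a Euclidean space, and

$$
|u_i|\le1,\qquad |w_t(x)|\le h_t(x),\qquad |a_{ti}(x)|\le1+h_t(x),\qquad \sum_{t=1}^T\mathbb E_t\frac{a_{ti}^2}{1+h_t}\le1. \tag{3.1}
$$

We define

$$
\Lambda_\alpha(y):=\sum_{i=1}^Nc_i\sum_{t=1}^T\mathbb E_t[\alpha_{ti}y_{ti}],\qquad U_h(y):=\max_{\alpha\in\mathfrak C(h)}\Lambda_\alpha(y).
$$

Let $\Gamma$ be the Gram matrix of the vectors $u_i$ and $w_t(x)$, and let $v:=h^2$. Conditions (3.1), together with $\Gamma\succeq0$, describe a closed convex set in the variables $(v,\Gamma,a)$. Indeed, the square root is concave, and $a^2/(1+h)$ is jointly convex and nonincreasing in $h$. Hence $U_h$ is a seminorm, and $v\mapsto U_{\sqrt v}(y)$ is concave and upper semicontinuous.

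Put $\|y\|_\circ:=\sum_{i,t}c_i\mathbb E_t|y_{ti}|$. The choice $a_{ti}=T^{-1}\operatorname{sign}y_{ti}$ and the bound $h_t\le1/P_{\min}$ give

$$
T^{-1}\|y\|_\circ\le U_h(y)\le3P_{\min}^{-1}\|y\|_\circ. \tag{3.2}
$$

Thus $U_h$ is a norm in the coordinates with $c_i>0$ and does not depend on the others. In particular, it attains its minimum on $\mathcal Y$.

**Proposition 3.1.** *Suppose that each $\rho_t$ has an envelope $\beta_t$ with constant $r$. Then, for every additive policy* (2.2) *and every $\kappa>0$,*

$$
\varrho(\kappa\|Z\|_c)\le\kappa\|y_0\|_c+\max_h\Big\{3r\kappa\,U_h(y)-\sum_{t=1}^T\beta_t(h_t)\Big\}, \tag{3.3}
$$

*where each $h_t$ runs over the domain of $\beta_t$.*

*Proof.* Take a measure $Q$ with finite penalty in (2.1), and define

$$
h_t(x):=r^{-1}\big(\mathbb E_Q(\zeta_t(x)-1)^2\big)^{1/2}.
$$

Convexity of $\psi_t$ and (E2) give $\beta_t(h_t)\le\mathbb E_Q\,\rho_t^*(\zeta_t,\cdot)$. It is therefore enough to prove that $\mathbb E_Q\|Z-y_0\|_c\le3rU_h(y)$. We write $Z_i-y_{0i}=D_i+J_i$, where

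$$
D_i:=\sum_t\mathbb E_t[(\zeta_t-1)y_{ti}],\qquad J_i:=\sum_t\big(y_{ti}(\xi_t)-\mathbb E_t[\zeta_ty_{ti}]\big).
$$

In the Euclidean space $\mathcal L_2(Q)$ take $u_i:=\operatorname{sign}D_i$ and $w_t(x):=(\zeta_t(x)-1)/r$. These vectors satisfy (3.1), and

$$
\mathbb E_Q|D_i|=r\sum_t\mathbb E_t[\langle u_i,w_t\rangle y_{ti}].
$$

Hence $\mathbb E_Q\|D\|_c\le rU_h(y)$.

Next, let $d_{ti}$ be the increments of the martingale $\mathbb E_Q[\operatorname{sign}J_i\mid\mathcal F_t]$. Then $|d_{ti}|\le2$ and $\sum_t\mathbb E_Qd_{ti}^2\le1$. The terms of $J_i$ are martingale differences under $Q$, so

$$
\mathbb E_Q|J_i|=\sum_t\mathbb E_Q[d_{ti}\,y_{ti}(\xi_t)]=2r\sum_t\mathbb E_t[a_{ti}y_{ti}],\qquad a_{ti}(x):=\frac{\mathbb E_Q[d_{ti}\mathbb 1_{\{\xi_t=x\}}]}{2rP_t(x)}.
$$

We have $Q(\xi_t=x)=P_t(x)\,\mathbb E_Q\zeta_t(x)\le rP_t(x)(1+h_t(x))$. This gives $|a_{ti}|\le1+h_t$. By the Cauchy–Schwarz inequality it also gives

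$$
\mathbb E_t\frac{a_{ti}^2}{1+h_t}\le\frac{\mathbb E_Qd_{ti}^2}{4r}.
$$

Thus $a$ satisfies (3.1), and $\mathbb E_Q\|J\|_c\le2rU_h(y)$. □

**4. Linearization of general policies.** We now show that no policy can have a cost much below the minimum of $U_h$ under all the measures that $h$ allows. Put

$$
L:=\min\Big\{\frac{\log N}{\log\log N},\ \sqrt{\frac{\log N}{P_{\min}}}\Big\}.
$$

For $0\le\eta\le h$, let $P_\eta$ be the product measure with densities $1+\eta_t-\mathbb E_t\eta_t$.

**Theorem 4.1.** *Let $h_t\ge0$ and $\mathbb E_th_t\le1$ for all $t$. Then every feasible policy $Z$ satisfies*

$$
\min_{y\in\mathcal Y}U_h(y)\le900\,L\max_{0\le\eta\le h}\mathbb E_{P_\eta}\|Z\|_c .
$$

We first construct the measure used in the proof. Let $W$ be the minimum of $U_h$ on $\mathcal Y$, attained at $\hat y$. By the minimax theorem there is $\alpha\in\mathfrak C(h)$ such that

$$
\Lambda_\alpha(y)\ge W\quad\text{for all }y\in\mathcal Y. \tag{4.1}
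$$

Let $u_i$, $w_t(x)$ and $a_{ti}$ represent $\alpha$. After adding one coordinate, orthogonal to all $u_i$, we may assume that $w_t(x)=h_t(x)e_t(x)$ with unit vectors $e_t(x)$.

Let $g$ be a standard Gaussian vector in the same Euclidean space. Define $\phi(s):=(3+\sin s)/8$ and

$$
\gamma_t(x):=\langle e_t(x),g\rangle,\qquad \eta_t^g(x):=h_t(x)\,\phi(\gamma_t(x)),\qquad \zeta_t^g:=1+\eta_t^g-\mathbb E_t\eta_t^g .
$$

Since $1/4\le\phi\le1/2$, we have

$$
\max\Big\{\frac12,\frac{1+h_t}{4}\Big\}\le\zeta_t^g\le1+h_t. \tag{4.2}
$$

Given $g$, let the $\xi_t$ be independent with densities $\zeta_t^g$. We write $\mathbf P$ and $\mathbf E$ for the joint law of $(g,\xi)$ and its expectation. Every scenario has positive probability under $\mathbf P$. Note that $\mathcal F_t$ still contains only the observations, and not $g$.

Finally, put $\tilde a_{ti}(x):=\phi'(\gamma_t(x))\,a_{ti}(x)$ and

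$$
S_{ti}:=\frac{\tilde a_{ti}(\xi_t)-\mathbb E_t\tilde a_{ti}}{\zeta_t^g(\xi_t)},\qquad \lambda_i:=\langle u_i,g\rangle+\sum_{t=1}^TS_{ti},\qquad\lambda^*:=\max_i|\lambda_i|.
$$

**Lemma 4.1.** *Let $\delta_0:=e^{-1/2}/8$. Every feasible policy $Z$ satisfies*

$$
\sum_{i=1}^Nc_i\,\mathbf E[\lambda_iZ_i]\ge\delta_0W .
$$

*Proof.* Let $Z^{t,x}$ be obtained from $Z$ by substituting $x$ for $\xi_t$. Define

$$
\Delta_{t,x}:=Z^{t,x}-\sum_{x'}P_t(x')Z^{t,x'},\qquad y_t(x):=\mathbf E\big[\phi'(\gamma_t(x))\,\Delta_{t,x}\big].
$$

In every scenario $A\Delta_{t,x}=b_t(x)$, and the $i$th coordinate of $\Delta_{t,x}$ vanishes if $\tau(i)<t$. Each $\gamma_t(x)$ is standard normal, so $\mathbf E\phi'(\gamma_t(x))=\delta_0$. Consequently $y/\delta_0\in\mathcal Y$, and (4.1) gives $\Lambda_\alpha(y)\ge\delta_0W$. It remains to identify $\Lambda_\alpha(y)$.

Fix $i$, and let $\bar z_t(g,x)$ be the $i$th coordinate of $\mathbf E[\Delta_{t,x}\mid g]$. The function $z(g):=\mathbf E[Z_i\mid g]$ is multilinear in the densities $\zeta_t^g$. The derivative of $\zeta_t^g$ in the direction $u_i$ is $f_t-\mathbb E_tf_t$, where $f_t(x):=\phi'(\gamma_t(x))\langle u_i,w_t(x)\rangle$. Therefore

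$$
\partial_{u_i}z(g)=\sum_t\mathbb E_t[f_t\,\bar z_t(g,\cdot)].
$$

Both $z$ and its gradient are bounded, and Gaussian integration by parts yields

$$
\mathbf E[\langle u_i,g\rangle Z_i]=\sum_t\mathbb E_t[\langle u_i,w_t\rangle\,y_{ti}].
$$

In $\mathbf E[S_{ti}Z_i\mid g]$ the density $\zeta_t^g$ cancels, which leaves $\mathbb E_t[\tilde a_{ti}\,\bar z_t(g,\cdot)]$. Hence $\mathbf E[S_{ti}Z_i]=\mathbb E_t[a_{ti}y_{ti}]$. Adding these identities with weights $c_i$, we obtain $\sum_ic_i\mathbf E[\lambda_iZ_i]=\Lambda_\alpha(y)$. □

**Lemma 4.2.** *We have $|S_{ti}|\le1$. Moreover, $\theta:=(\log N)/L$ satisfies $\theta\ge1$ and $\mathbf Ee^{\theta\lambda^*}\le2N^2$.*

*Proof.* Fix $i$ and let $s_t:=\mathbb E_t[a_{ti}^2/(1+h_t)]$, so that $\sum_ts_t\le1$. We use (3.1), (4.2), the bound $|\phi'|\le1/8$, and the inequalities $\mathbb E_t|a_{ti}|\le2$ and $(\mathbb E_t|a_{ti}|)^2\le2s_t$. They give

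$$
|S_{ti}|\le\frac{|a_{ti}(\xi_t)|}{2(1+h_t(\xi_t))}+\frac{\mathbb E_t|a_{ti}|}{4}\le\min\Big\{1,\sqrt{s_t/P_{\min}}\Big\}
$$

and

$$
\mathbf E[S_{ti}^2\mid g]\le2\,\mathbb E_t\big[\tilde a_{ti}^2/\zeta_t^g\big]+4(\mathbb E_t\tilde a_{ti})^2\le s_t/4 .
$$

Given $g$, the variables $S_{1i},\dots,S_{Ti}$ are independent and centered. The estimates of Bennett and Hoeffding for their moment generating functions therefore yield

$$
\log\mathbf Ee^{\pm\theta\lambda_i}\le\frac{\theta^2}2+\min\Big\{\frac{e^\theta}4,\frac{\theta^2}{2P_{\min}}\Big\}\le\min\Big\{e^\theta,\frac{\theta^2}{P_{\min}}\Big\}.
$$

Now $\theta=\max\{\log\log N,\sqrt{P_{\min}\log N}\}$. Hence $\theta\ge1$, and the last minimum equals $\log N$. Summing over $i$ and over both signs completes the proof. □

These lemmas would suffice if $\lambda^*$ were bounded by a multiple of $L$. It is unbounded, and a policy with small expected cost may be very expensive where $\lambda^*$ is large. We remove this difficulty by switching to an additive policy at a stopping time.

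*Proof of Theorem 4.1.* Consider the martingale $M_t:=\mathbf E[\lambda^*\mid\mathcal F_t]$. A change in $\xi_t$ alters $\lambda^*$ by at most $2$. Since the observations are independent given $g$, it follows that

$$
\mathbf E[\lambda^*\mid g,\mathcal F_t]\le\mathbf E[\lambda^*\mid g,\mathcal F_{t-1}]+2 .
$$

By (4.2) and Bayes' formula, the conditional law of $g$ given $\mathcal F_t$ has density at most $4$ with respect to its conditional law given $\mathcal F_{t-1}$. Thus

$$
M_t\le4M_{t-1}+8. \tag{4.3}
$$

Let $\sigma$ be the first $t$ with $M_t>12L$, and let $\sigma:=T$ if there is none. Lemma 4.2 gives $M_0\le3L$. Therefore $M_\sigma\le48L+8\le56L$. By the inequalities of Doob and Jensen, the event $B:=\{\max_tM_t>12L\}$ has probability at most $2N^2e^{-12\theta L}=2N^{-10}$. Since $5\lambda^*+8\le10e^{\theta\lambda^*/2}$, the Cauchy–Schwarz inequality gives

$$
\mathbf E[\mathbb 1_B(5\lambda^*+8)]\le20N^{-4}. \tag{4.4}
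$$

Let $\hat Z$ be an additive policy with coefficients $\hat y$, and define

$$
\tilde Z:=\hat Z+\mathbf E[Z-\hat Z\mid\mathcal F_\sigma].
$$

This policy is feasible. Indeed, $Z-\hat Z$ takes values in the kernel of $A$, and conditioning on $\mathcal F_\sigma$ preserves $\mathcal F_t$-measurability for every $t$.

Write $\lambda^t:=\mathbf E[\lambda\mid\mathcal F_t]$, so that $|\lambda_i^t|\le M_t$. Lemma 4.1, applied to $\tilde Z$, yields

$$
\delta_0W\le\sum_ic_i\,\mathbf E[\lambda_i^\sigma Z_i]+\sum_t\sum_ic_i\,\mathbf E\big[(\lambda_i-\lambda_i^\sigma)\,\hat y_{ti}(\xi_t)\big]. \tag{4.5}
$$

The constant part of $\hat Z$ has dropped out because $\mathbf E[\lambda-\lambda^\sigma]=0$. The first sum in (4.5) is at most $56L\,\mathbf E\|Z\|_c$.

Conditioning on $\mathcal F_t$ shows that the expectation in the second sum equals

$$
\mathbf E\big[\mathbb 1_{\{\sigma<t\}}(\lambda_i^t-\lambda_i^\sigma)\,\hat y_{ti}(\xi_t)\big].
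$$

On $\{\sigma<t\}$, inequality (4.3) gives $|\lambda_i^t-\lambda_i^\sigma|\le4M_{t-1}+8+M_\sigma$. This event and this bound are $\mathcal F_{t-1}$-measurable. The conditional density of $\xi_t$ given $\mathcal F_{t-1}$ is at most $1+h_t$, by (4.2). Hence the expectation is at most

$$
\mathbb E_t\big[(1+h_t)|\hat y_{ti}|\big]\cdot\mathbf E\big[\mathbb 1_{\{\sigma<t\}}(5\lambda^*+8)\big].
$$

For a fixed $t$, the array with entries $(1+h_t)\operatorname{sign}(\hat y_{ti})/\sqrt2$ at stage $t$, and zero at the other stages, belongs to $\mathfrak C(h)$. Thus

$$
\sum_ic_i\,\mathbb E_t[(1+h_t)|\hat y_{ti}|]\le\sqrt2\,W .
$$

Since $\{\sigma<t\}\subset B$, it follows from (4.4) that the second sum in (4.5) is at most $20\sqrt2\,TN^{-4}W\le0.008\,W$.

As $\delta_0>0.075$, we conclude that $W\le900L\,\mathbf E\|Z\|_c$. Finally, the law of $\xi$ under $\mathbf P$ is a mixture of measures $P_\eta$ with $0\le\eta\le h$. □

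**5. The approximation theorem.** Fix an integer $K$ with $900L\le K\le1000L$, and define the convex function

$$
\Phi(y):=\max_h\Big\{K^{-1}U_h(y)-\sum_{t=1}^T\beta_t(h_t)\Big\}.
$$

By (3.2), $K\Phi$ lies between $T^{-1}\|\cdot\|_\circ$ and $3P_{\min}^{-1}\|\cdot\|_\circ$, and $\Phi$ attains its minimum on $\mathcal Y$.

**Theorem 5.1.** *Suppose that problem* (1.1) *is feasible and that each $\rho_t$ has an envelope with constant $r$. Let $y_0$ attain the minimum in* (2.3), *let $y\in\mathcal Y$ satisfy $\Phi(y)\le2\min_{\mathcal Y}\Phi$, and let $Z$ be the additive policy* (2.2). *Then:*

(i) *We have*

$$
\varrho\Big(\frac{\|Z\|_c}{9rK}\Big)\le V .
$$

(ii) *If the mappings are coherent, then $\overline V:=\|y_0\|_c+3rK\Phi(y)$ satisfies*

$$
V\le\varrho(\|Z\|_c)\le\overline V\le7rK\,V .
$$

(iii) *If the data are rational and the envelopes are explicit, then such $y_0$ and $y$ can be computed in polynomial time, and $\Phi(y)$ can be approximated in polynomial time to any given relative accuracy. The input consists of $A$, $c$, $\tau$, $b_0$, the lists of values $P_t(x)$ and $b_t(x)$, and the envelopes.*

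*Proof.* Let $Z'$ be any feasible policy, and let $h_t$ lie in the domain of $\beta_t$ for all $t$. For $0\le\eta\le h$, formula (2.1), condition (E1) and monotonicity of $\beta_t$ give

$$
\mathbb E_{P_\eta}\|Z'\|_c\le\varrho(\|Z'\|_c)+\sum_t\beta_t(h_t).
$$

By Theorem 4.1, therefore,

$$
\min_{y\in\mathcal Y}K^{-1}U_h(y)-\sum_t\beta_t(h_t)\le V .
$$

The expression $K^{-1}U_{\sqrt v}(y)-\sum_t\psi_t(v_t)$ is convex and continuous in $y$. It is concave and upper semicontinuous in $v$, which ranges over a compact convex set. The minimax theorem of Sion [25] allows us to interchange the two optimizations, and we obtain

$$
\min_{\mathcal Y}\Phi\le V. \tag{5.1}
$$

Now apply Proposition 3.1 with $\kappa:=1/(3rK)$. Together with (2.3) and (5.1), it gives

$$
\varrho(\kappa\|Z\|_c)\le\kappa\|y_0\|_c+\Phi(y)\le\kappa V+2V\le3V .
$$

Assertion (i) follows because $\varrho$ is convex and $\varrho(0)=0$. In the coherent case we divide the same inequalities by $\kappa$ and obtain (ii).

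For (iii), the vector $y_0$ solves a linear program. To find $y$ we use the following result of Grötschel et al. [12, §§4.3 and 4.7]. Suppose that a convex body has known inscribed and circumscribed balls and is an intersection of sets with weak membership tests. Then a convex function with an approximate evaluation oracle can be minimized over it, to accuracy $\varepsilon$, in time polynomial in the encoding length and $\log(1/\varepsilon)$.

The value $\Phi(y)$ is the maximum of a linear function of $(v,\Gamma,a)$, subject to $\Gamma\succeq0$, (3.1), and $v_t\in\operatorname{dom}\psi_t$. For stages with $\operatorname{dom}\psi_t=\{0\}$ we delete $v_t$ and the corresponding rows and columns of $\Gamma$. The remaining set is bounded by known constants. It contains a known ball around the point at which $v_t=\delta/2$, $a=0$, and $\Gamma$ is a small multiple of the identity. Hence $\Phi$ can be evaluated to any accuracy.

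Next, compute $m:=\min_{\mathcal Y}\|y\|_\circ$ by linear programming. If $m=0$, the minimizer also minimizes $\Phi$. Otherwise $\min\Phi\ge m/(TK)$, and all minimizers of $\Phi$ satisfy $\|y\|_\circ\le3Tm/P_{\min}$. We eliminate the coordinates with $c_i=0$ and parametrize the resulting affine space by Gaussian elimination. It then suffices to minimize $\Phi$, to accuracy $m/(TK)$, over a ball of known radius. □

The number of outcomes per stage affects the running time but not the factor $\log N/\log\log N$. If $P_{\min}$ is bounded away from zero, the factor improves to $O(\sqrt{\log N})$.

We next consider linear programs in standard form, with $c\ge0$:

$$
V_+:=\inf\{\varrho(c^\top Z): Z\text{ feasible},\ Z\ge0\}. \tag{5.2}
$$

We say that the activities are *$s$-reversible*, $s\ge1$, if for every $i$ there is $d^i\ge0$ such that

$$
Ad^i=-Ae_i,\qquad c^\top d^i\le sc_i,\qquad d^i_j=0\ \text{ if }\tau(j)<\tau(i),
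$$

where $e_i$ is the $i$th unit vector. The vectors $d^i$ can be found by linear programming. For a staircase problem with complete recourse at every stage and $c>0$, the condition holds with some finite $s$. In an inventory network, $s$ compares backlog with holding costs, purchase with disposal costs, and the costs of shipping in opposite directions. The following use of the vectors $d^i$ is the deflection device of Chen et al. [8].

**Corollary 5.1.** *Suppose that the assumptions of Theorem* 5.1 *hold and that the activities are $s$-reversible. With $Z$ as in that theorem, the policy*

$$
Z^+:=[Z]_++\sum_{i=1}^N[-Z_i]_+\,d^i
$$

*is feasible for* (5.2) *and satisfies $\varrho\big(c^\top Z^+/(9rsK)\big)\le V_+$.*

*Proof.* The policy is nonnegative and nonanticipative, and $AZ^+=AZ$. Moreover, $c^\top Z^+\le s\|Z\|_c$ and $V\le V_+$. The assertion follows from Theorem 5.1(i) and monotonicity of $\varrho$. □

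**Remark 5.1.** Let the mappings be coherent, with ambiguity sets that do not depend on the history. Let $V^\otimes$ be the optimal value when $\varrho$ is replaced by the largest expectation over *products* of measures from these sets. This is the static formulation discussed in Shapiro [22]. The proofs of (2.3) and (5.1) use only product measures. Under the assumptions of Theorem 5.1 we therefore have $V^\otimes\le V\le7rKV^\otimes$.

**6. Examples of envelopes.** In this section expectations and norms are taken with respect to $P_t$. With fixed rational parameters, all envelopes below are explicit.

**Example 6.1.** Consider the mean–semideviation mapping of [20, Example 6.1],

$$
\rho_t(X)=\mathbb E_tX+\kappa\big(\mathbb E_t[X-\mathbb E_tX]_+^p\big)^{1/p},\qquad\kappa\in[0,1].
$$

Its ambiguity set is $\{1+h-\mathbb E_th:\ h\ge0,\ \|h\|_q\le\kappa\}$, where $1/p+1/q=1$.

If $p\le2$, take $\mathcal H_t:=\{h\ge0:\|h\|_q\le\kappa\}$. The squares of its elements form a convex set because $q\ge2$. Condition (E1) is immediate. Since $\|h-\mathbb E_th\|_q\le2\kappa$, condition (E2) holds with $r=2$. For $\kappa=0$ this covers the expectation.

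If $p>2$, the set $\{h\ge0:\|h\|_2\le\kappa\}$ is an envelope with $r=P_{\min}^{1/p-1/2}$, because $\|h-\mathbb E_th\|_2\le\|h\|_2\le P_{\min}^{1/p-1/2}\|h\|_q$.

**Example 6.2.** The mean–CV@R mapping of [20, Example 6.2] has the ambiguity set of densities with $1-\varepsilon_1\le\zeta\le1+\varepsilon_2$, where $\varepsilon_1\in(0,1]$ and $\varepsilon_2>0$. The set

$$
\mathcal H_t:=\{h:\ 0\le h\le\varepsilon_2,\ \mathbb E_th^2\le\varepsilon_1^2\}
$$

satisfies (E1). For $\zeta$ in the ambiguity set we have $\mathbb E_t[(\zeta-1+\varepsilon_1)(1+\varepsilon_2-\zeta)]\ge0$, that is, $\mathbb E_t(\zeta-1)^2\le\varepsilon_1\varepsilon_2$. Hence (E2) holds with

$$
r=\max\big\{\sqrt{\varepsilon_2/\varepsilon_1},\ \varepsilon_1/\varepsilon_2\big\}.
$$

For a convex combination of the expectation and CV@R with tail probability $\alpha\le1/2$, we have $\varepsilon_2/\varepsilon_1=1/\alpha-1$. Thus $r\le\alpha^{-1/2}$, whatever the weights.

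**Example 6.3.** Let $\rho$ be a real-valued, law invariant, coherent risk function on $\mathcal L_1$ of an atomless probability space. Let $\rho_t$ apply $\rho$ to the conditional distribution of its argument. There are a constant $M\ge1$ and a set $\mathcal A$ of densities bounded by $M$ such that

$$
\rho(X)=\sup_{\zeta\in\mathcal A}\int_0^1F_\zeta^{-1}(s)F_X^{-1}(s)\,ds \tag{6.1}
$$

(see Shapiro et al. [23, §6.3]). Here $F^{-1}$ denotes the quantile function. In particular, all densities in the ambiguity set of $\rho_t$ are bounded by $M$.

If $\rho$ is not the expectation, choose a nonconstant $\zeta\in\mathcal A$ and a rational $\kappa$ with $0<\kappa\le\mathbb E[\zeta-1]_+$. The conditional expectation of $\zeta$ given $\mathbb 1_{\{\zeta>1\}}$ takes two values, one at least $1+\kappa$ and one at most $1-\kappa$. Hence $\zeta$ dominates in the convex order every density $\zeta'$ with $|\zeta'-1|\le\kappa$. By (6.1), such a density satisfies $\mathbb E[\zeta'X]\le\rho(X)$ for all $X$.

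It follows that $\mathcal H_t:=\{h:0\le h\le\kappa\}$ is an envelope with $r=M/\kappa$. This constant depends only on $\rho$, and the algorithm needs to know only $\kappa$.

**Example 6.4.** The entropic mapping $\rho_t(X)=\gamma^{-1}\log\mathbb E_te^{\gamma X}$, $\gamma>0$, is convex but not coherent. Its conjugate is $\gamma^{-1}\mathbb E_t[\zeta\log\zeta]$. Every density satisfies $\mathbb E_t(\zeta-1)^2\le1/P_{\min}$ and

$$
\mathbb E_t[\zeta\log\zeta]\le\mathbb E_t(\zeta-1)^2\le P_{\min}^{-1}\,\mathbb E_t[\zeta\log\zeta],
$$

where the last inequality follows from Pinsker's. Hence $\beta_t(h):=\gamma^{-1}\mathbb E_th^2$, restricted to $\mathbb E_th^2\le1$, is an envelope with $r=P_{\min}^{-1/2}$. The same domain, with zero penalty, is an envelope of the worst-case mapping with the same constant.

**7. Limits of approximation.** In the instances below the same risk function is used at every stage, and all decisions belong to the last stage. We first show that both expressions in the definition of $L$ are of the right order for additive policies.

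**Proposition 7.1.** *Let $\rho$ be as in Example* 6.3, *the expectation included. There are instances with arbitrarily large $N$ and $V>0$ in which every additive policy has risk at least a constant multiple of $V\log N/\log\log N$, the constant depending only on $\rho$. There are also such instances, with fair random signs as observations, in which every additive policy has risk at least a constant multiple of $V\sqrt{\log N}$.*

*Proof.* Let $T:=2k^2$, and let $\xi_t$ be Bernoulli with mean $\delta:=1/(2k)$. Introduce a variable $z_S$ of weight one for each nonempty $S\subset\{1,\dots,T\}$ with $|S|\le k$. Impose the constraints $\sum_{S\ni t}z_S=\xi_t$ for $t=1,\dots,T$. Then $\log N=O(k\log k)$, so $\log N/\log\log N=O(k)$.

Splitting $\{t:\xi_t=1\}$ into groups of size at most $k$ costs at most $1+k^{-1}\sum_t\xi_t$. Hence $V\le1+MT\delta/k=1+M$.

An additive policy has the form $Z=z_0+\sum_t\xi_tz^t$, with $\sum_{S\ni t}z^t_S=1$. Let $E_S$ be the event that $\xi_t=1$ for some $t\in S$, and put

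$$
\lambda_S:=(1-\delta)^{k-|S|}\big(\mathbb 1_{E_S}-P(E_S)\big).
$$

Then $|\lambda_S|\le1$ and $\mathbb E_P\lambda_S=0$. Moreover, $\mathbb E_P[\lambda_S\xi_t]$ equals $\delta(1-\delta)^k$ for $t\in S$ and zero otherwise. Consequently

$$
\varrho(\|Z\|_c)\ge\sum_S\mathbb E_P[\lambda_SZ_S]=T\delta(1-\delta)^k\ge k/2 .
$$

For the second assertion, introduce a variable $z_\epsilon$ of weight one for each $\epsilon\in\{-1,1\}^T$, with the constraint $\sum_\epsilon z_\epsilon\epsilon=(\xi_1,\dots,\xi_T)$. Then $N=2^T$ and $V=1$. The variables $\lambda_\epsilon:=\operatorname{sign}\langle\epsilon,\xi\rangle$ are centered and satisfy $\mathbb E_P[\lambda_\epsilon\xi_t]=\epsilon_tT^{-1}\mathbb E_P|\sum_s\xi_s|$. The same calculation bounds the risk of an additive policy from below by $\mathbb E_P|\sum_s\xi_s|\ge\sqrt{T/3}$. □

Next we show that the restriction $p\le2$ in Example 6.1 is needed for a logarithmic bound. The construction adapts the comparison between thresholding and linear estimation on $\ell_q$ balls in Donoho and Johnstone [9].

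**Proposition 7.2.** *Fix the mean–semideviation of order $p\in(2,\infty)$ with coefficient $\kappa\in(0,1]$. For every $k\ge1$ there is an instance with $N=O(k^2)$, $P_{\min}=1/(2k)$ and $V>0$ in which every additive policy has risk at least $k^{(p-2)/p^2}\,V/11$.*

*Proof.* Let $\xi_t$ be uniform on $\{\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$. By Example 6.1, the means of $\xi_t$ under the densities of the ambiguity set satisfy

$$
\|m\|_q\le R:=\kappa(2k)^{-1/p}.
$$

In this proof, norms of vectors in $\mathbb R^k$ are unnormalized. Each such $m$ is attained, by the choice $h_m(\pm e_j):=2k[\pm m_j]_+$.

Put $\mu:=k^{1/p}$ and $T:=\lceil\mu^2/R^2\rceil=O(k^2)$. Let $\mathcal E$ be a four-wise independent family of $O(k^2)$ sign vectors in $\mathbb R^k$ (Alon et al. [1]). By comparison of the second and fourth moments, the average $\nu(v)$ of $|\langle\epsilon,v\rangle|$ over $\epsilon\in\mathcal E$ lies between $\|v\|_2/\sqrt3$ and $\|v\|_2$. The problem is to choose $u$ and $v$ with

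$$
u+v=w:=T^{-1}\sum_t\xi_t,
$$

at cost $\|u\|_1+\mu\,\nu(v)$. It has the form (1.1) once the numbers $\langle\epsilon,v\rangle$ are introduced as variables.

Under any $Q$ allowed in (2.1), we have $w=m+w'$. Here $m$ is the average of the conditional means, so $\|m\|_q\le R$, and $\mathbb E_Q\|w'\|_2\le T^{-1/2}$. Assign to $u$ the coordinates of $m$ that exceed $R\mu^{-2/q}$ in absolute value. Assign the other coordinates of $m$, and all of $w'$, to $v$. The two parts of $m$ cost at most $R\mu^{2/p}$ each. The cheapest split of $w$ costs no more than this one, and therefore

$$
V\le2R\mu^{2/p}+\mu T^{-1/2}\le3R\mu^{2/p}.
$$

Now fix an additive policy. Let $\mathbb E^m$ denote expectation under the product measure obtained by using $h_m$ at every stage. The functions $h_m$ and $h_{-m}$ have the same mean, and their difference is linear in $m$. Hence $(\mathbb E^mu-\mathbb E^{-m}u)/2=Bm$ for some matrix $B$. By Jensen's inequality and the triangle inequality, the risk of the policy is at least

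$$
\|Bm\|_1+\mu\|m-Bm\|_2/\sqrt3\qquad\text{whenever }\|m\|_q\le R .
$$

If $\operatorname{tr}B\ge k/2$, take $m=Rk^{-1/q}\epsilon$ with independent random signs $\epsilon_j$. The average of $\|Bm\|_1\ge\langle\epsilon,Bm\rangle$ is then at least $R\mu/2$. Otherwise $B_{jj}<1/2$ for some $j$, and $m=Re_j$ gives at least $R\mu/(2\sqrt3)$. In both cases the ratio of the risk to $V$ is at least $\mu^{1-2/p}/(6\sqrt3)$. □

**Remark 7.1.** In these instances Example 6.1 gives $r=(2k)^{1/2-1/p}$, and the loss is at least of order $r^{2/p}$. Since $p$ can be taken arbitrarily close to $2$, the factor $r$ in Theorem 5.1 cannot be replaced by $r^{1-\varepsilon}$ for any $\varepsilon>0$.

Finally, we consider arbitrary algorithms. A *projection game* consists of a bipartite multigraph and, for each edge $e=(a,b)$, a map $\pi_e$ of $\{1,\dots,R\}$ into itself. Its value is the largest fraction of edges for which $\pi_e$ sends the label of $a$ to the label of $b$, over all labelings of the vertices.

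We use the following consequence of the theorems of Arora et al. [3] and Raz [19]. There is $\delta_1>0$ such that, for every $\ell$, a 3SAT formula of size $n$ can be transformed in time $n^{O(\ell)}$ into a projection game with $R\le7^\ell$. The value of the game is $1$ if the formula is satisfiable, and at most $2^{-\delta_1\ell}$ otherwise.

The passage from such games to norm maximization follows a known pattern (see Briët et al. [7]). Hardness of maximizing a norm over a polytope within constant factors goes back to Brieden [6].

**Theorem 7.1.** *Let $\rho$ be a real-valued, law invariant, coherent risk function on $\mathcal L_p$ of an atomless space, $1\le p<\infty$, other than the expectation. Consider instances of* (1.1) *in which $\rho$ is used at every stage and the observations are fair random signs. It is NP-hard to approximate $V$ within any constant factor. Moreover, there is $\delta>0$ such that no polynomial-time algorithm approximates $V$ within $(\log N)^\delta$, unless $\mathrm{NP}\subset\mathrm{DTIME}(n^{O(\log\log n)})$.*

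*Proof.* Representation (6.1) holds on $\mathcal L_p$, with $\mathcal A\subset\mathcal L_q$. The argument of Example 6.3 therefore shows that $\kappa:=\rho(\xi_t)>0$. By symmetry, the ambiguity set consists of all distributions of $\xi_t$ with mean in $[-\kappa,\kappa]$.

Given a projection game, attach a vector $x_a\in\mathbb R^R$ to every vertex $a$, on either side. Let $\mathcal P$ be the polytope defined by the constraints

$$
|\langle\epsilon,x_a\rangle|\le1\quad\text{for all vertices }a\text{ and all }\epsilon\in\{-1,1\}^R,
$$

$$
x_b(j)=\sum_{i:\,\pi_e(i)=j}x_a(i)\quad\text{for all edges }e=(a,b)\text{ and all }j.
$$

The first group says that $\|x_a\|_1\le1$. Let $G(x)$ be the average of $|\langle\epsilon,x_b\rangle|$ over all edges $(a,b)$ and all $\epsilon$. Write it as $G(x)=\sum_{j=1}^J|\langle f_j,x\rangle|$, with each term at most $1/J$ on $\mathcal P$. Let $G^*$ be the maximum of $G$ on $\mathcal P$.

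If the game has value one, the unit vectors of a perfect labeling give $G^*=1$. In general, take $x\in\mathcal P$. Label each right vertex $b$ by a coordinate at which $|x_b|$ is largest. Label each left vertex $a$ randomly, choosing $i$ with probability at least $|x_a(i)|$. An edge $(a,b)$ is then satisfied with probability at least $\|x_b\|_\infty\ge\|x_b\|_2^2$. Since $G(x)$ is at most the average of $\|x_b\|_2$ over the edges, $(G^*)^2$ is at most the value of the game.

Write $\mathcal P=\{x:|(A^\top x)_i|\le c_i,\ i=1,\dots,N\}$, with $c_i\in\{0,1\}$. As $\mathcal P$ is bounded, $A$ has full row rank. Linear programming duality gives

$$
\|f\|_{\mathcal P}:=\min\{\|z\|_c:Az=f\}=\max_{x\in\mathcal P}\langle f,x\rangle .
$$

Take $T=Jm$ signs $\xi_{jl}$, $j\le J$, $l\le m$, and the right-hand side $m^{-1}\sum_{j,l}\xi_{jl}f_j$. Then $V$ is the composite risk of the seminorm $\|\cdot\|_{\mathcal P}$ of this vector.

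Giving the signs constant means $\pm\kappa$ within each group, and using Jensen's inequality, we obtain $V\ge\kappa G^*$. Conversely, under any $Q$ allowed in (2.1), the average $m^{-1}\sum_l\xi_{jl}$ is the sum of a term in $[-\kappa,\kappa]$ and a martingale term with $\mathcal L_2$ norm at most $m^{-1/2}$. Since $\|f_j\|_{\mathcal P}\le1/J$, it follows that

$$
\kappa G^*\le V\le\kappa G^*+m^{-1/2}.
$$

Choose $m:=2^{\lceil\delta_1\ell\rceil}$. Then $V\ge\kappa$ for satisfiable formulas, and $V\le(\kappa+1)2^{-\delta_1\ell/2}$ for the others. The size of the instance, including $N$ after padding, is $n^{O(\ell)}2^{O(R)}$.

A sufficiently large constant $\ell$ proves the first assertion. For the second, take $\ell:=\lceil\log_7\log n\rceil$. The size is then $n^{O(\log\log n)}$, and the gap is at least a fixed positive power of $\log n$, hence of $\log N$. □

Thus, for fair signs and for each risk function of Example 6.3 other than the expectation, the optimal value can be approximated in polynomial time within $O(\sqrt{\log N})$. Under the stated complexity assumption, it cannot be approximated within $(\log N)^\delta$. We have not determined the exact exponent.
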